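# A direct proof of convex vector duality with respect to quasi-minimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong duality theorem of Grad and Pop for quasi-efficient solutions. The hypotheses are theirs: a cone-convex perturbation function, any one of four regularity conditions, and a sum rule for the quasi interior. The proof identifies the image set of the dual problem. This also yields weak duality and, under the same regularity conditions and for a closed upper image, converse duality. The only tools are the Hahn–Banach theorem and, for the condition in Fréchet spaces, Baire's theorem.

**Key Words.** quasi interior, quasi-efficient solution, vector duality, Hahn–Banach theorem

**AMS subject classification.** 49N15, 90C25, 90C29

## 1 Introduction and Preliminaries

The positive cones of $\ell^p$, $1\le p<\infty$, have no interior points, so the usual weak minimality is not available for them. Grad and Pop [7] replaced the interior of the ordering cone $K$ by its quasi interior and extended to this setting the vector duality of [5, Section 4.3.4]. Their main result, [7, Theorem 11], concerns an objective function $F$ with a $K$-convex perturbation function that satisfies one of four regularity conditions. It asserts strong duality provided that
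$$F(\operatorname{dom}F)+\operatorname{qi}K=\operatorname{qi}(F(\operatorname{dom}F)+K).$$
They conjectured that such a sum rule holds for all convex sets when the second has nonempty quasi interior. Zălinescu [15] gave a counterexample.

In this paper we prove their theorem under each of the four conditions, without quoting any duality result. We show that, under any of them, $v$ is a value of the dual problem exactly when the cone generated by $F(\operatorname{dom}F)+K-v$ is not dense. Strong duality is then a matter of reading the definition of the quasi interior. For the three interiority conditions, one application of the Hahn–Banach theorem produces a linear multiplier, whose continuity is checked afterwards. For the closedness condition, one separation produces the multiplier.

Several ingredients are classical. The description of quasi interior points by supporting functionals can be found in [2, 3, 15]. The construction in Lemma 2 is the one behind the extension theorem of M. Riesz [9]. The series in Lemma 3 comes from Banach's proof of the open mapping theorem, as adapted to convex sets by Robinson [10] and Ursescu [13]. Lemma 4 is the usual construction of an affine minorant, with a polytope in place of a point. The closest scalar treatment is that of Simons [12], who derives Fenchel duality theorems, including the one of Attouch and Brezis [1], from a Hahn–Banach type theorem and Baire's theorem. Duality in algebraic dual pairs appears, for instance, in [8]. The scalar conclusions of Section 2 are known (see [4, 5, 14]). What we offer is a shorter route through them to the vector theorem.

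The rest of this section fixes the notation and states the tools. Section 2 constructs the multipliers and Section 3 proves the duality statements. Section 4 compares the argument with the earlier one, and Section 5 concludes.

Throughout, $X$, $Y$ and $V$ are real separated locally convex spaces. We write $X^*$ for the topological dual of $X$, $w(X^*,X)$ for its weak* topology, and $\Pr$ for coordinate projections. The conjugate of a function $f:X\to\mathbb R\cup\{+\infty\}$ is $f^*(x^*)=\sup_{x\in X}\{\langle x^*,x\rangle-f(x)\}$. For a convex set $U\subseteq V$ let $\operatorname{cone}U=\bigcup_{\lambda\ge0}\lambda U$ and
$$\operatorname{qi}U=\{u\in U:\operatorname{cl}\operatorname{cone}(U-u)=V\},$$
$$\operatorname{sqri}U=\{u\in U:\operatorname{cone}(U-u)\text{ is a closed linear subspace}\}.$$
If $U$ is finite dimensional, $\operatorname{ri}U$ is its interior relative to its affine hull.

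Let $K\subseteq V$ be a convex cone with $\operatorname{qi}K\ne\emptyset$, and let $K^*$ be the set of the $v^*\in V^*$ that are nonnegative on $K$. By the definition, $\operatorname{qi}K$ is invariant under multiplication by positive scalars. We write $u\leqq_K v$ if $v-u\in K$ and $u<_K v$ if $v-u\in\operatorname{qi}K$. Adjoining a greatest element $\infty_K$ to $V$ gives $V^\bullet$, and $\langle v^*,\infty_K\rangle=+\infty$ for $v^*\in K^*$.

A function $\Phi$ from a locally convex space to $V^\bullet$ has the domain $\operatorname{dom}\Phi=\Phi^{-1}(V)$, and we put $(v^*\Phi)(z)=\langle v^*,\Phi(z)\rangle$. It is *$K$-convex* if $\Phi(tz+(1-t)z')\leqq_K t\Phi(z)+(1-t)\Phi(z')$ for $z,z'\in\operatorname{dom}\Phi$ and $t\in[0,1]$. It is *$K$-lower semicontinuous* if, for each $z$, each $b\in V$ with $b\leqq_K\Phi(z)$ and each neighborhood $W$ of $0\in V$, it maps some neighborhood of $z$ into $(b+W+K)\cup\{\infty_K\}$.

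**Definition 1** A point $u$ of a set $U\subseteq V$ is *quasi-minimal* in $U$ if $u\notin U+\operatorname{qi}K$, and *quasi-maximal* in $U$ if $(u+\operatorname{qi}K)\cap U=\emptyset$.

We take the following facts of functional analysis for granted (see [11, Chapters 1–3]).

**Theorem 1**

*(a) A real-valued sublinear function on a vector space has a linear minorant. A continuous linear functional on a subspace of a locally convex space has a continuous linear extension to the whole space.*

*(b) If $A$ and $B$ are disjoint nonempty convex subsets of a locally convex space, with $A$ closed and $B$ compact, then there are a continuous linear functional $z^*$ and $r\in\mathbb R$ such that $\langle z^*,a\rangle<r<\langle z^*,b\rangle$ for all $a\in A$ and $b\in B$.*

*(c) A closed convex absorbing subset of a Fréchet space is a neighborhood of $0$.*

*(d) A linear functional on a separated locally convex space is continuous if it is bounded above near $0$, or if the space is finite dimensional.*

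**Remark 1** (a) For a nonempty convex set $U\subseteq V$ and $v\in V$,
$$\operatorname{cl}\operatorname{cone}(U-v)\ne V\iff\exists v^*\in V^*\setminus\{0\}:\ \langle v^*,u-v\rangle\ge0\ \ \forall u\in U.\tag{1}$$
For "$\Rightarrow$", separate a point from the closed convex cone and note that a linear functional bounded below on a cone is nonnegative on it. For "$\Leftarrow$", the cone lies in a closed half-space.

(b) If $\Phi$ is $K$-lower semicontinuous and $v^*\in K^*\setminus\{0\}$, then $(v^*\Phi)$ is lower semicontinuous. Indeed, given $\beta<(v^*\Phi)(z)$, there is $b\in V$ with $b\leqq_K\Phi(z)$ and $\langle v^*,b\rangle>\beta$. Apply the definition with $W=\{w:\langle v^*,b+w\rangle>\beta\}$.

## 2 Linear minorants

In this section $\varphi:X\times Y\to\mathbb R\cup\{+\infty\}$ is a convex function such that
$$c:=\varphi(0,0)<+\infty\quad\text{and}\quad\varphi(x,0)\ge0\ \ \forall x\in X.$$
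Let $Y_0=\operatorname{cone}(\Pr_Y(\operatorname{dom}\varphi))$. We look for a linear functional $\ell$ with
$$\ell(y)\le\varphi(x,y)\quad\forall(x,y)\in\operatorname{dom}\varphi.\tag{2}$$
The first lemma involves no topology.

**Lemma 2** *If $Y_0$ is a linear subspace, then some linear functional $\ell:Y_0\to\mathbb R$ satisfies (2).*

**Proof.** The convex cone $Q=\operatorname{cone}(\Pr_{Y\times\mathbb R}(\operatorname{epi}\varphi))$ projects onto $Y_0$. Define $p(y)=\inf\{r:(y,r)\in Q\}$ for $y\in Y_0$. If $(y,r)$ and $(-y,s)$ belong to $Q$, then so does $(0,r+s)$, and $\varphi(\cdot,0)\ge0$ forces $r\ge-s$. Hence $p$ is real-valued. It is sublinear because $Q$ is a convex cone. Since $p(y)\le\varphi(x,y)$ on $\operatorname{dom}\varphi$, any linear minorant of $p$ will do. ■

In Fréchet spaces the continuity of such a functional is automatic.

**Lemma 3** *Let $X$ and $Y$ be Fréchet spaces, $\varphi$ lower semicontinuous and $Y_0$ a closed linear subspace. Then every linear functional $\ell:Y_0\to\mathbb R$ satisfying (2) is continuous.*

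**Proof.** The set $C=\{z\in X\times Y:\varphi(z)\le c+1\}$ is closed and convex and contains $0$. Take a base $W_1\supseteq W_2\supseteq\cdots$ of convex neighborhoods of $0$ in $X\times Y$, and put
$$A_n=\Pr\nolimits_Y(C\cap W_n),\qquad B_n=\operatorname{cl}A_n\subseteq Y_0.$$
If $z\in\operatorname{dom}\varphi$, then by convexity $tz\in C\cap W_n$ for small $t>0$. So $A_n$ is absorbing in $Y_0$, and $B_n$ is a neighborhood of $0$ in $Y_0$ by Theorem 1(c). Consequently $B_n=\operatorname{cl}A_n\subseteq A_n+\frac12B_{n+1}$.

Given $b_1\in B_1$, choose successively $z_n=(x_n,y_n)\in C\cap W_n$ and $b_{n+1}\in B_{n+1}$ with $b_n=y_n+\frac12b_{n+1}$. Since $(W_n)$ is a decreasing base, $b_n\to0$, and therefore $\frac12b_1=\sum_{n\ge1}2^{-n}y_n$. By convexity, the partial sums of $\sum_{n\ge1}2^{-n}z_n$ lie in $C$, and $\sum_{n=i}^{j}2^{-n}z_n\in W_i$ for $j\ge i$. This series thus converges to a point $(x,\frac12b_1)\in C$, and (2) gives $\ell(b_1)\le2(c+1)$. So $\ell$ is bounded above on the neighborhood $B_1$. ■

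The last lemma deals with the closedness condition.

**Lemma 4** *If $\varphi$ is lower semicontinuous and $P=\Pr_{X^*\times\mathbb R}(\operatorname{epi}\varphi^*)$ is closed in $w(X^*,X)\times\mathbb R$, then some $\ell\in Y^*$ satisfies (2).*

**Proof.** The assertion says that $(0,0)\in P$, so it suffices to show $(0,0)\in\operatorname{cl}P$. Let $E\subseteq X$ be finite and nonempty, let $\varepsilon>0$, and let $Z$ be the convex hull of the points $\pm e/\varepsilon$, $e\in E$. The compact convex set $Z\times\{0\}\times\{-\varepsilon\}$ misses the closed convex set $\operatorname{epi}\varphi$. Hence there are $x^*\in X^*$, $y^*\in Y^*$ and $s,r\in\mathbb R$ with
$$\langle x^*,x\rangle+\langle y^*,y\rangle-st<r<\langle x^*,z\rangle+s\varepsilon\quad\forall(x,y,t)\in\operatorname{epi}\varphi,\ \forall z\in Z.$$
The choice $(x,y,t)=(0,0,c)$, $z=0$ gives $-sc<r<s\varepsilon$. So $s>0$, and we may assume $s=1$. Then $\varphi^*(x^*,y^*)\le r<\varepsilon$, whence $(x^*,\varepsilon)\in P$. The choice $z=\pm e/\varepsilon$, together with $r>-c$, gives $|\langle x^*,e\rangle|<\varepsilon(c+\varepsilon)$ for all $e\in E$. As $E$ and $\varepsilon$ are arbitrary, every neighborhood of $(0,0)$ meets $P$. ■

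## 3 General duality results

Let $\Phi:X\times Y\to V^\bullet$ be $K$-convex, and suppose that $F=\Phi(\cdot,0)$ has nonempty domain. The primal and dual problems of [7] are
$$(PVG_q)\qquad\operatorname*{QMin}_{x\in X}F(x),$$
$$(DVG_q)\qquad\operatorname*{QMax}_{(v^*,y^*,v)\in\mathcal B}v,$$
where
$$\mathcal B=\{(v^*,y^*,v)\in(K^*\setminus\{0\})\times Y^*\times V:\langle v^*,v\rangle\le-(v^*\Phi)^*(0,-y^*)\}.$$
Written out, the inequality defining $\mathcal B$ is
$$\langle v^*,v\rangle\le(v^*\Phi)(x,y)+\langle y^*,y\rangle\quad\forall(x,y)\in X\times Y.\tag{3}$$
We denote the *upper image* of the primal and the *image set* of the dual by
$$M=F(\operatorname{dom}F)+K,\qquad D=\Pr\nolimits_V(\mathcal B).$$
The set $M$ is convex, and $M+K=M$.

**Definition 2** A point $\bar x\in\operatorname{dom}F$ is a *quasi-efficient solution* to $(PVG_q)$ if $F(\bar x)$ is quasi-minimal in $F(\operatorname{dom}F)$. A triple $(\bar v^*,\bar y^*,\bar v)\in\mathcal B$ is a *quasi-efficient solution* to $(DVG_q)$ if $\bar v$ is quasi-maximal in $D$.

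The four regularity conditions of [7] are the following.

$(RCV^1)$ For some $x'\in X$, one has $(x',0)\in\operatorname{dom}\Phi$ and $\Phi(x',\cdot)$ is continuous at $0$ (in particular, it takes values in $V$ near $0$).

$(RCV^2)$ $X$ and $Y$ are Fréchet spaces, $\Phi$ is $K$-lower semicontinuous and $0\in\operatorname{sqri}(\Pr_Y(\operatorname{dom}\Phi))$.

$(RCV^3)$ The linear hull of $\Pr_Y(\operatorname{dom}\Phi)$ is finite dimensional and $0\in\operatorname{ri}(\Pr_Y(\operatorname{dom}\Phi))$.

$(RCV^4)$ $\Phi$ is $K$-lower semicontinuous and, for each $v^*\in K^*\setminus\{0\}$, the set $\Pr_{X^*\times\mathbb R}(\operatorname{epi}(v^*\Phi)^*)$ is closed in $w(X^*,X)\times\mathbb R$.

All three duality statements come from the next result.

**Theorem 5** *One has*
$$D\subseteq\{v\in V:\operatorname{cl}\operatorname{cone}(M-v)\ne V\}.$$
*Equality holds if one of the conditions $(RCV^i)$, $i\in\{1,\dots,4\}$, is fulfilled.*

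**Proof.** If $(v^*,y^*,v)\in\mathcal B$, then (3) with $y=0$, together with $v^*\in K^*$, shows that $v^*$ is nonnegative on $M-v$. The inclusion follows from (1).

Conversely, let $\operatorname{cl}\operatorname{cone}(M-v)\ne V$. By (1), some $v^*\neq0$ is nonnegative on $M-v$. Fix $x_0\in\operatorname{dom}F$. Since $v^*$ is bounded below on $F(x_0)+K$, it belongs to $K^*$. The function
$$\varphi(x,y)=(v^*\Phi)(x_0+x,y)-\langle v^*,v\rangle$$
therefore meets the standing assumptions of Section 2, with $Y_0=\operatorname{cone}(\Pr_Y(\operatorname{dom}\Phi))$. It suffices to find $\ell\in Y^*$ satisfying (2), because then $(v^*,-\ell,v)\in\mathcal B$ by (3).

Under each of the first three conditions $Y_0$ is a linear subspace, and Lemma 2 provides a linear functional $\ell$ on $Y_0$ satisfying (2). It is continuous in each case.

- Under $(RCV^1)$, it is majorized by $\varphi(x'-x_0,\cdot)$, which is bounded above near $0$.
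- Under $(RCV^2)$, Lemma 3 applies, by Remark 1(b).
- Under $(RCV^3)$, the space $Y_0$ is finite dimensional.

Any continuous linear extension of $\ell$ to $Y$ still satisfies (2).

Under $(RCV^4)$, Lemma 4 provides $\ell$. Indeed, $\varphi$ is lower semicontinuous by Remark 1(b), and $P$ is the image of the closed set in $(RCV^4)$ under the homeomorphism $(x^*,r)\mapsto(x^*,r-\langle x^*,x_0\rangle+\langle v^*,v\rangle)$. ■

Weak duality needs no regularity condition.

**Theorem 6** *The sets $D$ and $M+\operatorname{qi}K$ are disjoint. In particular, $F(x)<_K v$ holds for no $x\in X$ and $(v^*,y^*,v)\in\mathcal B$.*

**Proof.** If $v=m+k$ with $m\in M$ and $k\in\operatorname{qi}K$, then $M-v\supseteq K-k$. Hence $\operatorname{cone}(M-v)$ is dense, and $v\notin D$ by Theorem 5. ■

We come to strong duality, that is, [7, Theorem 11].

**Theorem 7** *Suppose that one of the conditions $(RCV^i)$, $i\in\{1,\dots,4\}$, holds and that*
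$$F(\operatorname{dom}F)+\operatorname{qi}K=\operatorname{qi}M.\tag{4}$$
*Then for every quasi-efficient solution $\bar x$ to $(PVG_q)$, the problem $(DVG_q)$ has a quasi-efficient solution $(\bar v^*,\bar y^*,\bar v)$ with $\bar v=F(\bar x)$.*

**Proof.** The point $\bar v=F(\bar x)$ lies in $M$. By quasi-efficiency and (4), it does not lie in $\operatorname{qi}M$. This means that $\operatorname{cl}\operatorname{cone}(M-\bar v)\ne V$, so $\bar v\in D$ by Theorem 5. By Theorem 6, the set $\bar v+\operatorname{qi}K$ misses $D$, so $\bar v$ is quasi-maximal in $D$. ■

Converse duality, [7, Theorem 13], follows in the same way and does not need (4).

**Theorem 8** *Suppose that one of the conditions $(RCV^i)$, $i\in\{1,\dots,4\}$, holds and that $M$ is closed. If $(\bar v^*,\bar y^*,\bar v)$ is a quasi-efficient solution to $(DVG_q)$, then $\bar v$ is a quasi-minimal element of $M$.*

**Proof.** A point outside $M$ can be separated from $M$, so it belongs to $D$ by (1) and Theorem 5. Take $k\in\operatorname{qi}K$. For $t>0$, quasi-maximality gives $\bar v+tk\notin D$, hence $\bar v+tk\in M$. Letting $t\downarrow0$ yields $\bar v\in M$. Finally, $\bar v\notin M+\operatorname{qi}K$ by Theorem 6. ■

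**Remark 2** In [7] the cone $K$ is also closed and pointed, and neither property was used above. The $K$-convexity of $\Phi$ is left implicit there, but it is a hypothesis of the scalar theorems invoked in that paper and cannot be omitted. For $X=Y=V=\mathbb R$, $K=\mathbb R_+$ and $\Phi(x,y)=-y^2$, the function $F$ vanishes and both $(RCV^1)$ and (4) hold, yet $\mathcal B=\emptyset$.

**Remark 3** By separation, $\operatorname{cone}(M-v)$ can be dense only if $v\in\operatorname{cl}M$ (cf. [15]). Under any of the regularity conditions, Theorem 5 can thus be written as
$$D=V\setminus\operatorname{qi}(\operatorname{cl}M).$$
In particular, the open set $V\setminus\operatorname{cl}M$ lies in the interior of $D$, which gives [7, Theorem 12]. Moreover, under any of these conditions the conclusion of Theorem 7 holds at $\bar x$ if and only if $F(\bar x)\notin\operatorname{qi}M$.

The next example shows that (4) cannot simply be deleted from Theorem 7.

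**Example 1** Let $X=V=\ell^2$, $Y=\mathbb R$ and $K=\ell^2_+$, whose quasi interior consists of the sequences in $\ell^2$ with all terms positive. Put $\Phi(x,y)=x$ if $x$ has finite support, and $\Phi(x,y)=\infty_K$ otherwise. Then $(RCV^1)$ holds, and $\bar x=0$ is quasi-efficient because no element of $\operatorname{qi}K$ has finite support. However, $M$ is dense, so $D=\emptyset$ by Theorem 5.

## 4 Comparisons between proofs

The only earlier proof of Theorem 7 known to us is the one in [7]. It has a vector part and a scalar part.

The vector part is the scalarization result [7, Corollary 9]. It is built from calculus rules for the quasi interior, a separation theorem for the quasi-relative interior, a dual description of $\operatorname{qi}K$ and strictly $K$-increasing functions. Here these are replaced by (1) and the inclusion $K-k\subseteq M-v$. The separate argument that [7, Theorem 12] supplies for converse duality is also no longer needed.

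The scalar part is quoted from [5, Theorems 3.2.1 and 3.2.3]. For the interiority conditions, the standard proofs (cf. [4] and [14, Section 2.7]) study the marginal function $y\mapsto\inf_x\varphi(x,y)$. They show that it is continuous at $0$ relative to $Y_0$ and deduce that it is subdifferentiable there. Here the order is reversed: the multiplier is found first, and only a *linear* functional has to be shown continuous. This is immediate under $(RCV^1)$ and $(RCV^3)$. Under $(RCV^2)$ the classical series argument remains, and it is given in full in Lemma 3. No continuity or subdifferentiability theorem for convex functions is needed.

For the closedness condition, the standard proof uses the Fenchel–Moreau theorem and the conjugate of a marginal function on $X^*$. Lemma 4 replaces both by one separation in $X\times Y\times\mathbb R$.

## 5 Conclusions and further challenges

For a $K$-convex perturbation function satisfying one of the four regularity conditions, the dual image set is the complement of the quasi interior of the closed upper image. Strong duality under (4) and converse duality for a closed upper image each follow from this description in a few lines. The description also shows that the only role of (4) is to keep quasi-minimal values out of $\operatorname{qi}M$. It would be useful to have verifiable conditions on $F$ that ensure this when $K$ has empty interior.
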